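# Honest confidence limits for effective dosages beyond the cube root rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence limits for the effective dosages $\zeta_p=F^{-1}(p)$ in quantal bioassay whose validity rests on monotonicity alone. For every nondecreasing dose-response curve $F$ and every fixed design with $N$ subjects, the probability of non-coverage, averaged over the response level $p$, is at most a prescribed $\gamma\ge 1/N$. With $m$ equidistant, equally replicated dosages, the mean length at curves with bounded second derivative is $O(\rho+1/m)$, where $\rho^3=N^{-1}\log(1+(N\gamma^6)^{-1/5})$. Thus $\rho$ is of order $N^{-2/5}$ for fixed $\gamma$, and reaches the cube root rate at $\gamma=N^{-1/6}$. At each individual curve with values in $(0,1)$ and slope bounded away from zero and infinity, no such limits can have mean length of smaller order, for any sufficiently small $\gamma\ge1/N$. We also bound the squared error of an arbitrary monotone estimate from held-out subjects, up to a constant factor and a term $O(N^{-4/5})$. For a given curve as above and $m=N$, a squared error known to be at most $\delta^2$, $N^{-2/5}\le\delta\le N^{-1/3}$, has minimax rate of estimation $\delta^{1/3}N^{-2/3}$.

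**Keywords:** Monotone dose-response curve; effective dosage; benchmark analysis; average coverage; adaptive confidence limits

## 1. Introduction

In risk assessment an effective dosage is reported with a confidence limit, and it is the limit that enters regulation. Nonparametric methods are attractive here because they replace a parametric model by the assumption that response increases with dosage. The most accurate of them, however, also assume smoothness. This article determines how much of their accuracy can be guaranteed when only monotonicity is assumed.

Suppose that $N\ge2$ subjects receive fixed dosages $0\le t_1\le\dots\le t_N\le1$, with ties ordered in advance. Their responses $Y_i\in\{0,1\}$ are independent, with $EY_i=F(t_i)$. The curve $F$ belongs to the class $\mathcal M$ of all nondecreasing functions from $[0,1]$ to $[0,1]$, and may have jumps and flat stretches. The *effective dosage* at level $p$ is
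$$\zeta_p=\inf\{x\in[0,1]:F(x)\ge p\}\qquad(\inf\emptyset=1).\tag{1.1}$$
We call the design *balanced* if each of the $m\ge2$ dosages $0,1/(m-1),\dots,1$ is given to $n\ge1$ subjects, so that $N=mn$.

In dense designs the isotonic MLE has errors of order $N^{-1/3}$. Bhattacharya and Lin (2010) proposed averaging isotonic MLEs over $r$ interleaved groups of dosages, a method they call the NAM. Assuming a positive slope, a bounded second derivative and restrictions on the growth of $m$, they derived the rate $N^{-4/5}$ for the mean integrated squared error of the estimates of $F$ and $F^{-1}$. They suggested using the bootstrap to assess this error and to choose $r$. The gain from averaging depends on smoothness. Banerjee et al. (2019) showed that averaging worsens the maximal pointwise risk over Lipschitz curves. Dai et al. (2020) showed that, without smoothness, the bias of an isotonic fit can be nearly as large as its error.

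Confidence statements valid for all monotone curves include the bands of Dümbgen (2003) and Dimitriadis et al. (2023), the intervals of Cai et al. (2013) and the balls of Bellec (2021). These do not provide a rate faster than $N^{-1/3}$ at a smooth curve with positive slope. For the value of the curve at one prescribed point, no faster rate is possible (Cai et al. (2013)).

We show that the picture changes when coverage, like the integrated squared error, is assessed over the whole curve $p\mapsto\zeta_p$. Call measurable limits $(L_p,U_p)$ *$\gamma$-honest* if
$$\int_0^1P_F\big(\zeta_p\notin[L_p,U_p]\big)\,dp\le\gamma\quad\text{for every }F\in\mathcal M.\tag{1.2}$$
Their mean length is $W(F)=E_F\int_0^1(U_p-L_p)_+\,dp$. Throughout, $1/N\le\gamma<1$, and
$$\Lambda=\log\big(1+(N\gamma^6)^{-1/5}\big),\qquad\rho=(\Lambda/N)^{1/3}\le1.\tag{1.3}$$
With $\asymp$ denoting equality up to constant factors,
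$$\rho\asymp\begin{cases}(N\gamma)^{-2/5}&\text{if }N\gamma^6\ge1,\\[2pt] \big\{N^{-1}\log\big(e/(N\gamma^6)\big)\big\}^{1/3}&\text{if }N\gamma^6<1.\end{cases}\tag{1.4}$$

To construct the limits, take an integer $b$ and let $k=\lfloor N/b\rfloor$. *Cell* $j$, $1\le j\le k$, consists of subjects $(j-1)b+1,\dots,jb$. Let $\hat p_j$ be its proportion of responses and $\mu_j=E\hat p_j$. Any intervals $[l_j,u_j]$ for the $\mu_j$ yield the limits
$$L_p=\max\{t_{(j-1)b+1}:u_j<p\},\qquad U_p=\min\{t_{jb}:l_j>p\},\tag{1.5}$$
with $\max\emptyset=0$ and $\min\emptyset=1$.

Our intervals are obtained by smoothing the $\hat p_j$ and estimating the bias that this creates. Let $b\le N$ be even and $h=\lceil\gamma^{1/4}k^{1/2}\rceil$. Divide $\{1,\dots,k\}$ into blocks of consecutive indices, each with at least $h$ and fewer than $2h$ members. Let $H$ be the projection matrix that fits a least squares line in $j$ on each block, and let $\tilde p=H\hat p$. Write $A_j$ and $A_j'$ for the proportions of responses among the odd and the even numbered subjects of cell $j$. Put
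$$V=\tfrac b2\langle A-HA,\,A'-HA'\rangle_++\sqrt k,\qquad\sigma^2=\frac2b,\qquad\sigma_1^2=\frac8{bh},\tag{1.6}$$
and $w_1=\sigma_1\{\log(1+4k\sigma_1/\gamma)\}^{1/2}$. If $N\gamma^6\ge1$, take
$$w_2=\frac{5V}{b\gamma},\qquad l_j=\tilde p_j-w_1-w_2,\qquad u_j=\tilde p_j+w_1+w_2.\tag{1.7}$$
If $N\gamma^6<1$, take $w_2=\sigma\{\log(e+28\sigma V/\gamma)\}^{1/2}$ and
$$l_j=\min(\tilde p_j,\hat p_j)-w_1-w_2,\qquad u_j=\max(\tilde p_j,\hat p_j)+w_1+w_2.\tag{1.8}$$
In a balanced design we use
$$b=dn,\qquad d=2\lceil m\rho/4\rceil\le m.\tag{1.9}$$
No bound on a derivative of $F$ enters the construction.

Average coverage goes back to Wahba (1983) and Nychka (1988). The closest earlier results concern curves assumed to lie in a ball of smoothness $\beta$, for which confidence sets can adapt to smoothness up to $2\beta$. See Robins and van der Vaart (2006) and Cai and Low (2006) for confidence balls, Cai et al. (2014) for average coverage, and Aronow and Lopatto (2026) for binary regression. We borrow from this literature the use of a quadratic statistic to estimate the bias. A monotone curve has, in general, only smoothness $1/2$ in $L^2$, so the doubling principle by itself gives only $N^{-1/3}$. The exponent $2/5$ also occurs in testing monotone distributions (Daskalakis et al. (2013)). Our lower bounds use the mixture method (Ingster and Suslina (2003)). The partition in Theorem 2.3 combines the ideas of Birman and Solomjak (1967) and of the Whitney decomposition.

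**Remark 1.1.** By Markov's inequality, (1.2) implies that, with probability at least $1-\alpha$, the limits cover all $\zeta_p$ simultaneously outside a set of levels of measure at most $\gamma/\alpha$. If the level is drawn uniformly from $[p_1,p_2]$, independently of the data, the coverage probability is at least $1-\gamma/(p_2-p_1)$. Condition (1.2) does not guarantee coverage at one level named in advance.

The results are proved in Section 2. Theorem 2.1 shows that the limits are always $\gamma$-honest, and that in balanced designs their length is $O(\rho+1/m)$ when $F''$ is bounded. Theorem 2.2 gives the matching lower bound, for small $\gamma$, at each curve with values in $(0,1)$ and slope bounded away from zero and infinity. It applies even to limits designed for one particular logit or probit curve. Theorem 2.3 attaches honest limits to any monotone estimate computed from half of the subjects. Theorem 2.4 determines how precisely the squared error of a given curve can be estimated.

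## 2. Coverage and Asymptotic Behavior

The positive constants $c,C$ may change from line to line, and never depend on $N,m,\gamma$ or $\delta$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

**Theorem 2.1.** *Consider the limits (1.5)–(1.8).*

*(a) They are $\gamma$-honest for every design and every even $b\le N$.*

*(b) Let the design be balanced, with $b$ as in (1.9). If $F\in\mathcal M$ is twice differentiable and $|F''|\le M$, then $W(F)\le C(\rho+1/m)$, where $C$ depends only on $M$.*

*(c) If in addition $F'\ge\theta>0$, then $E_F(U_p-L_p)_+\le C(\rho+1/m)$ for every $p$, where $C$ depends only on $M$ and $\theta$.*

*Proof.* (a) We begin with a deterministic property of (1.5). If $\zeta_p<L_p$, there is a cell $j$ with $u_j<p$ on which $F\ge p$, so that $p\in(u_j,\mu_j]$. If $\zeta_p>U_p$, there is a cell $j$ with $l_j>p$ on which $F<p$, so that $p\in(\mu_j,l_j)$. Hence, for any $b$ and any intervals,
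$$\big|\{p:\zeta_p\notin[L_p,U_p]\}\big|\le\sum_{j=1}^k\operatorname{dist}(\mu_j,[l_j,u_j]).\tag{2.1}$$

Next we study the quadratic statistic, in a form that will be used again. For $J\le N/2$ let $X=(Y_1,Y_3,\dots,Y_{2J-1})$, $X'=(Y_2,Y_4,\dots,Y_{2J})$ and $f=(EX+EX')/2$. Fix $g\in\mathbb R^J$ and an orthogonal projection $\Pi$ of rank at most $D$, where $D\ge1$. Put
$$\lambda=|\Pi(f-g)|^2,\qquad S=\langle\Pi(X-g),\Pi(X'-g)\rangle,\qquad V=S_++\sqrt D.\tag{2.2}$$
We claim that
$$E(S-\lambda)^2\le\frac\lambda2+\frac D4,\qquad(EV^2)^{1/2}\le2(\lambda+\sqrt D),\qquad E(\lambda/V)\le5.\tag{2.3}$$
By monotonicity, $v=(EX'-EX)/2$ has nonnegative coordinates with sum at most $1/2$. So $|v|^2\le1/4$, while $ES=\lambda-|\Pi v|^2$. With $Z=X-EX$ and $Z'=X'-EX'$,
$$S-ES=\langle Z,\Pi(f-g+v)\rangle+\langle Z',\Pi(f-g-v)\rangle+\langle Z,\Pi Z'\rangle.$$
These three terms are uncorrelated, and $\operatorname{Var}Y_i\le1/4$. Therefore $\operatorname{Var}S\le\lambda/2+1/8+D/16$, which gives the first two bounds. The third is clear if $\lambda\le2\sqrt D$. Otherwise Chebyshev's inequality gives $P(S<\lambda/2)\le3\sqrt D/\lambda$, and $E(\lambda/V)\le2+3$.

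Let $\beta=\mu-H\mu$. The statistic in (1.6) is the case $J=kb/2$, $g=0$, $D=k$ of (2.2). Here $\Pi$ projects onto the vectors that are constant within cells and whose cell values are annihilated by $H$. Thus (2.3) holds with $\lambda=b|\beta|^2/2$.

Write $\varepsilon=H(\hat p-\mu)$, so that $\mu_j-\tilde p_j=\beta_j-\varepsilon_j$. On a block of size $q$ the entries of $H$ are at most $4/q$ in absolute value. Hence the squared coefficients of the $Y_i$ in $\varepsilon_j$ sum to $H_{jj}/b\le\sigma_1^2/2$. Those in $\hat p_j$ sum to $\sigma^2/2$. By Hoeffding's inequality, each of the variables
$$\xi_j=\exp\{(\hat p_j-\mu_j)^2/\sigma^2\},\qquad\exp\{\varepsilon_j^2/\sigma_1^2\}$$
exceeds $y\ge1$ with probability at most $2y^{-4}$. Each therefore has second moment at most $3$ and mean at most $2$. For $w,s>0$ one has the elementary inequalities
$$(|y|-w)_+\le\frac{y^2}{4w},\qquad(|y|-w)_+\le s\exp\{(y^2-w^2)/s^2\}.\tag{2.4}$$
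The second, with $s=\sigma_1$, gives
$$E\sum_j(|\varepsilon_j|-w_1)_+\le\gamma/2.\tag{2.5}$$

For the intervals (1.7), the $j$th term of (2.1) is at most $(|\varepsilon_j|-w_1)_++(|\beta_j|-w_2)_+$. Moreover,
$$\sum_j(|\beta_j|-w_2)_+\le\frac{|\beta|^2}{4w_2}=\frac{\gamma\lambda}{10V}.$$
Now (2.3) and (2.5) give (1.2).

For the intervals (1.8), let $\mathcal B=\{j:|\beta_j|>\sigma\}$. This nonrandom set has at most $|\beta|^2/\sigma^2=\lambda$ members. Since $w_2\ge\sigma$, the $j$th term of (2.1) is at most $(|\varepsilon_j|-w_1)_+$ when $j\notin\mathcal B$. When $j\in\mathcal B$, it is at most
$$(|\hat p_j-\mu_j|-w_2)_+\le\gamma\xi_j/(28V),$$
by (2.4). The $\xi_j$ are independent and $V\ge1$. Centering the $\xi_j$ and applying the Cauchy–Schwarz inequality, we get
$$E\Big(V^{-1}\sum_{j\in\mathcal B}\xi_j\Big)\le2E(\lambda/V)+(3\lambda\,EV^{-2})^{1/2}\le10+\sqrt{15}<14.$$
Together with (2.5), this proves (1.2).

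(b) Let $\nu(p)=\#\{j:p\in[l_j,u_j]\}$. Let $j_1$ be the last index with $u_j<p$, or $0$ if there is none. Let $j_2$ be the first index with $l_j>p$, or $k+1$ if there is none. Then $j_2-j_1-1\le\nu(p)$. In a balanced design $t_1=0$, $t_N=1$, and $t_{i'}-t_i\le2(i'-i)/N+2/m$ for $i\le i'$. So, for any $b$ and any intervals,
$$(U_p-L_p)_+\le\frac{2b}N(\nu(p)+2)+\frac2m.\tag{2.6}$$
Under (1.9), $b/N\asymp1/k\asymp\rho+1/m$. Put $R_j=\max(|l_j-\mu_j|,|u_j-\mu_j|)$. Since $\int\nu(p)\,dp\le2\sum_jR_j$, it suffices to prove
$$ER_j^2\le C/k^2\qquad(1\le j\le k).\tag{2.7}$$

We have
$$\mu_j=\frac1d\sum_{i=0}^{d-1}F\Big(\frac{(j-1)d+i}{m-1}\Big).$$
By Taylor's formula, $\mu$ is within $C(h/k)^2$ of an affine sequence on each block. The bound on the entries of $H$ then gives $|\beta_j|\le C(h/k)^2$. If $h=1$ then $\beta=0$, and otherwise $h\le2\gamma^{1/4}k^{1/2}$. Writing $y=k\sigma$ and $y_1=k\sigma_1\le2y$, we obtain
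$$|\beta_j|\le\frac{C\sqrt\gamma}k,\qquad\lambda\le\frac{CN\gamma}{k^2},\qquad y^2\asymp\frac{k^3}N\le\frac C\Lambda,\qquad y_1^2\le\frac{Ck^{5/2}}{N\gamma^{1/4}}.\tag{2.8}$$

Suppose $N\gamma^6\ge1$. Then $k^{5/2}\le CN\gamma$ by (1.4). Hence $k^2E\varepsilon_j^2\le y_1^2\le C\gamma^{3/4}$ and $(kw_1)^2\le C\gamma^{3/4}\log(1+C/\gamma)\le C$. By (2.3) and (2.8),
$$k(Ew_2^2)^{1/2}\le\frac{Ck^2}{N\gamma}(\lambda+\sqrt k)\le C.$$
This proves (2.7) in the first case.

Suppose $N\gamma^6<1$. Then $\Lambda\ge\log2$, so $y\le C$ and $k\le CN^{1/3}$. In particular, $\varepsilon_j$ and $\hat p_j-\mu_j$ have second moments at most $C/k^2$. By (2.3) and (2.8),
$$E(\sigma V/\gamma)\le C/y+C(N\gamma^6)^{-1/6}\le C/y+Ce^\Lambda.$$
Jensen's inequality now yields $E(kw_2)^2\le Cy^2(\Lambda+1/y)\le C$.

It remains to bound $w_1$. If $\gamma\le N^{-1/3}$, then $\Lambda\ge\frac35\log(1/\gamma)$, and $(kw_1)^2\le Cy^2\Lambda\le C$. If $\gamma>N^{-1/3}$, then $y_1^2\le CN^{-1/12}$, and $(kw_1)^2\le CN^{-1/12}\log N\le C$. Thus (2.7) holds in the second case also.

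(c) Here $\mu_{j+1}-\mu_j\ge\theta/(2k)$. By (2.7),
$$E\nu(p)\le\sum_jP(R_j\ge|p-\mu_j|)\le\sum_j\min\Big\{1,\frac C{k^2(p-\mu_j)^2}\Big\}\le C.$$
Apply (2.6). □

The next theorem shows that this length cannot be improved, even at a single curve.

**Theorem 2.2.** *Let $F_0$ be differentiable, with $0<F_0(0)<F_0(1)<1$ and $0<\theta\le F_0'\le\Theta<\infty$. There are $c,\gamma_0>0$, depending only on $F_0$, such that in every balanced design and for $1/N\le\gamma\le\gamma_0$, all $\gamma$-honest limits satisfy*
$$W(F_0)\ge c(\rho+1/m).$$

*Proof.* If $Q_f$ is the law of independent Bernoulli variables with means $f_i$, direct calculation gives
$$\sum_y\frac{Q_f(y)Q_{f'}(y)}{Q_g(y)}=\prod_i\Big(1+\frac{(f_i-g_i)(f_i'-g_i)}{g_i(1-g_i)}\Big),\tag{2.9}$$
and each factor is nonnegative.

Let $k=\min(m-1,\lceil K/\rho\rceil)$, where the constant $K\ge1$ is chosen below. Let $\phi_j(x)$ be the distance from $x$ to the complement of $I_j=((j-1)/k,j/k)$. For $\eta\in\{-1,0,1\}^k$ put
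$$F_\eta=F_0+\frac\theta2\sum_j\eta_j\phi_j.$$
Each $F_\eta$ has slopes in $[\theta/2,2\Theta]$ and agrees with $F_0$ at the points $j/k$. Hence $F_\eta\in\mathcal M$ and $F_\eta(1-F_\eta)\ge c_0>0$. At most $2N/k$ subjects have dosages in $I_j$, so
$$c_0^{-1}\sum_i(\theta\phi_j(t_i)/2)^2\le s,$$
where $s=C_1N/k^3$ if $k<m-1$. If $k=m-1$, every $\phi_j$ vanishes at the dosages, and we take $s=0$.

Put $\pi=256\gamma e^s/\theta$. For $K$ large and $\gamma_0$ small,
$$\pi\le1,\qquad k\pi^2(\cosh s-1)\le1/20.\tag{2.10}$$
This is clear if $s=0$. Otherwise $k\le2K/\rho$ and $s\le C_1\Lambda/K^3\le\Lambda/3$. Let $z=(N\gamma^6)^{-1/5}\le\gamma^{-6/5}$. Then $\gamma e^s\le\gamma(1+z)^{1/3}\le2\gamma^{3/5}$, which gives the first inequality. Since $\cosh s-1\le s^2e^s$ and $\gamma^2/\rho=z^{-5/3}\Lambda^{-1/3}$,
$$k\pi^2(\cosh s-1)\le CK^{-5}\Big(\frac{\log(1+z)}z\Big)^{5/3}(1+z)\le CK^{-5}.$$
This gives the second.

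Let the $\eta_j$ be independent, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. Let $Q_j^0$ and $Q_j^1$ be the laws of the data given $\eta_j=0$ and $\eta_j=1$. By (2.9),
$$1+\chi^2(Q_j^0,P_{F_0})\le\{1+\pi^2(\cosh s-1)\}^k.$$
By (2.10), the total variation distance between $Q_j^0$ and $P_{F_0}$ is thus at most $1/8$. The laws $Q_j^0$ and $Q_j^1$ differ only in the factor belonging to $I_j$, so (2.9) also gives $\sum_yQ_j^0(y)^2/Q_j^1(y)\le e^s$. By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$Q_j^1(A)\ge e^{-s}Q_j^0(A)^2\ge e^{-s}\big(P_{F_0}(A)-1/8\big)_+^2.\tag{2.11}$$

Let $B_j$ be the image under $F_0$ of the middle half of $I_j$, and let $B=\bigcup_jB_j$. Then $|B|\ge\theta/2$. For $p\in B_j$, all curves with $\eta_j=1$ have the same effective dosage $\zeta_p^+$. Since $\phi_j\ge1/(4k)$ on the middle half of $I_j$,
$$F_0^{-1}(p)-\zeta_p^+\ge\theta/(16\Theta k).\tag{2.12}$$
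Put $a_p=P_{F_0}(\zeta_p^+\notin[L_p,U_p])$. Averaging (1.2) over $\eta$ and using (2.11), we get
$$\gamma\ge\frac\pi2e^{-s}\int_B(a_p-1/8)_+^2\,dp.$$
The integral is therefore at most $\theta/128\le|B|/64$. The Cauchy–Schwarz inequality then gives $\int_Ba_p\,dp\le|B|/4$.

Take $\gamma_0\le\theta/8$, and apply (1.2) to $F_0$ as well. It follows that
$$\int_BP_{F_0}\big([L_p,U_p]\text{ contains both }\zeta_p^+\text{ and }F_0^{-1}(p)\big)\,dp\ge|B|/2.$$
By (2.12), $W(F_0)\ge\theta^2/(64\Theta k)\ge c(\rho+1/m)$. □

We next consider an estimate chosen by the experimenter. For $F,G\in\mathcal M$, let
$$\ell(F,G)=\frac1N\sum_{i=1}^N\big(F(t_i)-G(t_i)\big)^2$$
be the squared error integrated with respect to the design.

**Theorem 2.3.** *Let $N\ge4$, and let $\tilde F$ be any $\mathcal M$-valued estimate computed from the odd numbered subjects. The following hold with an absolute constant $C$.*

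*(a) For every design there is a statistic $R>0$ such that, for all $F\in\mathcal M$,*
$$E_F\{\ell(F,\tilde F)/R\}\le1,\qquad E_FR\le C\{E_F\ell(F,\tilde F)+N^{-4/5}\}.$$
*In particular, $\ell(F,\tilde F)\le R/\alpha$ with probability at least $1-\alpha$.*

*(b) In a balanced design there are $\gamma$-honest limits, computed from $\tilde F$ and $R$, such that for all $F\in\mathcal M$,*
$$W(F)\le C\gamma^{-1/2}\{E_F\ell(F,\tilde F)+N^{-4/5}\}^{1/2}+2/m.$$

*Proof.* (a) The main step is an approximation inequality. Let $g\in[0,1]^J$ be nondecreasing, and let $q,\tau$ be positive integers. We claim that there is a projection $\Pi$ of rank at most $C_2q\tau$ such that, for every nondecreasing $f\in[0,1]^J$, the difference $u=f-g$ satisfies
$$\frac{|u-\Pi u|^2}J\le\frac{C_2}\tau\Big(\frac{|u|^2}J+\frac1{q^2}\Big).\tag{2.13}$$
Here $C_2\ge1$ is absolute, and $\Pi$ does not depend on $f$.

Regard $f$ and $g$ as step functions on $J$ equal subintervals of $[0,1)$. Extend both by $0$ to the left and by $1$ to the right. For a dyadic interval $I\subset[0,1)$, let $3I$ and $5I$ be its concentric dilations, and let $\omega(I)$ be the oscillation of $g$ on $5I$. Call $I$ *fine* if $|I|\,\omega(I)^2\le q^{-3}$. All sufficiently short intervals are fine, so the maximal fine intervals form a finite partition $\mathcal P$ of $[0,1)$.

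The numbers $\omega(I)$ with $|I|=x$ have sum at most $5$. Hence at most $\min\{1/x,\,5(xq^3)^{1/2}\}$ intervals of length $x$ fail to be fine. The sum over dyadic $x$ is at most $20q$, so $\mathcal P$ has at most $40q+1$ members.

Suppose $I,I'\in\mathcal P$ and $3I$ meets $3I'$. If $|I'|\le|I|/16$, the parent $I''$ of $I'$ would satisfy $5I''\subset5I$. It would then be fine, contrary to maximality. So the lengths of $I$ and $I'$ differ by a factor of at most $8$. Consequently each point lies in at most $12$ of the intervals $3I$, $I\in\mathcal P$.

By monotonicity, the oscillation of $f$ on $I$ is at most the difference of its averages over the two adjacent intervals of the same length. This difference is at most $\omega(I)$ plus the absolute values of the two corresponding averages of $u$. Therefore
$$|I|(\operatorname{osc}_If)^2\le3q^{-3}+3\int_{3I}u^2,\qquad|I|(\operatorname{osc}_Ig)^2\le q^{-3}.\tag{2.14}$$

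Cut each $I\in\mathcal P$ into $\tau$ equal pieces. Replacing a monotone function by its averages on these pieces produces an integrated squared error on $I$ of at most $|I|/\tau$ times its squared oscillation. Apply this to $f$ and $g$, and sum (2.14) over $\mathcal P$. The squared distance from $u$ to the space of functions constant on the pieces is then at most $C\tau^{-1}(q^{-2}+\int u^2)$. Averaging over the $J$ original subintervals is a contraction that fixes $u$. Projecting onto the image of that space under this averaging proves (2.13).

Now condition on the odd numbered subjects, and treat the even numbered ones as a design of their own. Pair them as in (2.2), with $J=\lfloor N/4\rfloor$. Let $f$ and $g$ be the averages of $F$ and $\tilde F$ over the pairs, and write $\ell=\ell(F,\tilde F)$. The function $F-\tilde F$ is bounded by $1$ and has total variation at most $2$. Comparing terms within groups of four consecutive subjects gives
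$$\big|\ell-|f-g|^2/J\big|\le C/N.\tag{2.15}$$
Take $q=\lceil N^{2/5}\rceil$, $\tau=\lceil2C_2\rceil$ and $D=C_2q\tau$, and define $\lambda,V$ by (2.2). By (2.13), $|f-g|^2/J\le2\lambda/J+q^{-2}$. Since $V\ge N^{1/5}$, it follows that $\ell\le C_3(\lambda+V)/N$ for an absolute constant $C_3$.

Put $R=6C_3V/N$. Both assertions now follow from (2.3), (2.15) and $\lambda\le|f-g|^2$.

(b) Let $w=\frac12(R/\gamma)^{1/2}$ and $b=\lceil Nw\rceil$. Use (1.5) with $[l_j,u_j]=[\tilde\mu_j-w,\tilde\mu_j+w]$, where $\tilde\mu_j$ is the average of $\tilde F$ over cell $j$. The bounds (2.1) and (2.6) are deterministic, so they apply to this random $b$. By (2.1) and (2.4), the levels that are missed have measure at most
$$\sum_j\frac{(\mu_j-\tilde\mu_j)^2}{4w}\le\frac{N\ell}{4bw}\le\frac{\gamma\ell}R.$$
By (2.6), $\int_0^1(U_p-L_p)_+\,dp\le8w+4/N+2/m$. Take expectations and use (a). □

When $n$ is even, the odd numbered subjects of a balanced design form another balanced design. Theorem 2.3 then applies to the NAM computed from them, however $r$ is chosen from those data.

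Our last result concerns errors between $N^{-2/5}$ and $N^{-1/3}$, the rates of smooth and of isotonic estimation. For a fixed $G\in\mathcal M$, define
$$\mathcal R_N(G,\delta)=\inf_{\hat\ell}\ \sup\big\{E_F|\hat\ell-\ell(F,G)|:F\in\mathcal M,\ \ell(F,G)\le\delta^2\big\},$$
where the infimum is over all statistics.

**Theorem 2.4.** *Let $N^{-2/5}\le\delta\le N^{-1/3}$.*

*(a) For every design and every $G\in\mathcal M$, one has $\mathcal R_N(G,\delta)\le C\delta^{1/3}N^{-2/3}$, with $C$ absolute.*

*(b) Let the design be balanced with $n=1$, and let $G$ satisfy the conditions on $F_0$ in Theorem 2.2. Then $\mathcal R_N(G,\delta)\ge c\,\delta^{1/3}N^{-2/3}$ for $N\ge N_0$, where $c$ and $N_0$ depend only on $G$.*

*Proof.* (a) Use (2.2) with $J=\lfloor N/2\rfloor$, and with $g$ the vector of pair averages of $G$. As before, (2.15) holds. Take $\Pi$ from (2.13) with $q=\lceil1/\delta\rceil$ and $\tau=\lceil\delta^{5/3}N^{2/3}\rceil$. By (2.3) and (2.13),
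$$E\big|S/J-\ell(F,G)\big|\le C\Big(\frac{\delta^2}\tau+\frac{\sqrt{q\tau}}N+\frac\delta{\sqrt N}+\frac1N\Big)\le C\delta^{1/3}N^{-2/3}.$$

(b) We compare two random staircases, one with single jumps and one in which each jump is split in half. For a small constant $\kappa\in(0,1)$ and large $N$, put
$$d=\lfloor\kappa(N/\delta^2)^{1/3}\rfloor,\quad T=\lfloor\kappa N\delta/d\rfloor,\quad b=dT,\quad k=\lfloor(N-1)/b\rfloor,\quad a=\theta b/N.$$
Since $\delta\ge N^{-2/5}$, we have $T\ge1$ and $\kappa N\delta/2\le b\le\kappa N\delta$.

Divide each of the first $k$ cells of $b$ subjects into $T$ windows of $d$ subjects. Let $g_j=G(t_{(j-1)b+1})$, so that $g_j+a\le g_{j+1}$. For $1\le i\le T$ and $\eta\in\{-1,0,1\}$, the *pattern* $(i,\eta)$ assigns to cell $j$ the response probabilities
$$g_j\ \text{ before window }i,\qquad g_j+\tfrac{1+\eta}2\,a\ \text{ on window }i,\qquad g_j+a\ \text{ after it}.$$
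Beyond cell $k$, take $F=G$. Every choice of patterns extends to a curve in $\mathcal M$. At the dosages it satisfies $F(1-F)\ge c_0>0$ and $|F-G|\le2\Theta\kappa\delta$. Thus $\ell(F,G)\le\delta^2$ if $\kappa$ is small.

Define two priors by choosing the patterns independently over cells, with $i$ uniform. Under the first, $\eta=0$. Under the second, $\eta$ is an independent fair sign. The two prior means of $\ell(F,G)$ differ by
$$\Gamma=\frac{kda^2}{4N}\ge c\kappa^2\delta^{1/3}N^{-2/3}.\tag{2.16}$$
Under either prior, the standard deviation of $\ell(F,G)$ is at most
$$\sqrt k\,b\delta^2/N\le\delta^{5/2}\le N^{-1/18}\delta^{1/3}N^{-2/3}=o(\Gamma).$$

Fix a cell. Let $Q_{i,\eta}$ be the law of its responses under the pattern $(i,\eta)$, and let $\bar Q_0,\bar Q_1$ be the two mixtures. Then
$$\bar Q_1-\bar Q_0=\frac1T\sum_i\Delta_i,\qquad\Delta_i=\tfrac12(Q_{i,1}+Q_{i,-1})-Q_{i,0}.$$
By convexity, $1/\bar Q_0\le T^{-1}\sum_i1/Q_{i,0}$. Therefore
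$$\chi^2(\bar Q_1,\bar Q_0)\le\frac1{T^3}\sum_{i,i',i''}\ \sum_y\frac{\Delta_i(y)\Delta_{i'}(y)}{Q_{i'',0}(y)}.\tag{2.17}$$

By (2.9), $\sum_yQ_{i,\eta}Q_{i',\eta'}/Q_{i'',0}$ is a product over windows of factors $(1+z)^d$ with $|z|\le a^2/c_0$. Since $ba^2\le N\delta^3\le1$, any product of these factors is bounded by a constant. The variable $\eta$ appears only in the factor for window $i$, where $z$ is affine in $\eta$. The second difference of that factor in $\eta$ is thus $O(d^2a^4)$. The same holds for $\eta'$ and window $i'$.

Hence the inner sum in (2.17) is $O(d^2a^4)$ if $i=i'$, and $O(d^4a^8)$ if $i\ne i'$. As $d^2a^4=(ba^2)^2/T^2\le1/T$,
$$k\,\chi^2(\bar Q_1,\bar Q_0)\le\frac{Ckd^2a^4}T\le\frac{Cd^3b^2}{N^3}\le C\kappa^5,$$
with $C$ independent of $\kappa$ and of the cell. The cells are independent. So, for small $\kappa$, the two mixture laws of all the data are within $1/2$ in total variation.

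Given any $\hat\ell$, decide between the priors by comparing it with the midpoint of their means. Under one of the priors this test errs with probability at least $1/4$. Under that prior, $|\hat\ell-\ell(F,G)|\ge\Gamma/4$ with probability at least $1/4-o(1)$. Now use (2.16). □

**Remark 2.1.** The limits can be protected against rough curves. Use (1.5) with $b=\lceil N^{2/3}\log^{1/3}(e/\gamma)\rceil$ and the intervals $\hat p_j\pm\sigma\{\log(1+4k\sigma/\gamma)\}^{1/2}$. As in (2.5), these limits are $\gamma/2$-honest. By (2.6), in a balanced design their mean length is at most $C\{N^{-1}\log(e/\gamma)\}^{1/3}+2/m$ for every $F\in\mathcal M$. For $\gamma\ge2/N$, intersecting them with the limits of Theorem 2.1 at level $\gamma/2$ gives $\gamma$-honest limits that satisfy both length bounds.

**Remark 2.2.** For fixed small $\gamma$ and a curve satisfying the conditions of Theorems 2.1(b) and 2.2, mean length $O(N^{-2/5})$ is attainable in balanced designs exactly when $m$ is at least of order $N^{2/5}$, that is, of order $n^{2/3}$. For estimation at this rate, $m\asymp n^{1/4}$ suffices (Bhattacharya and Lin (2010)). Guaranteeing the accuracy thus requires many more distinct dosages than achieving it. These results concern orders of magnitude. The constants in (1.6)–(1.8) are conservative and have not been tuned for small samples.

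**Remark 2.3.** The alternatives in Theorem 2.2 have slopes in $[\theta/2,2\Theta]$, so knowing these slope bounds would not reduce the order of the length. In Theorem 2.4, by contrast, a slope bound would help. If $F-G$ has a bounded Lipschitz constant, then in the design of part (b) the statistic $S/J$, based on about $N^{2/5}$ equal cells, has error $O(N^{-4/5})$ throughout the stated range of $\delta$. Under monotonicity alone, the optimal error rises from $N^{-4/5}$ to $N^{-7/9}$ over that range.

## References

1. Aronow PM, Lopatto P. Adaptive confidence sets for binary regression without design smoothness. 2026. arXiv:2608.01309.
2. Banerjee M, Durot C, Sen B. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. 2019;47:720–757.
3. Bellec PC. Adaptive confidence sets in shape restricted regression. Bernoulli 2021;27:66–92.
4. Bhattacharya R, Lin L. An adaptive nonparametric method in benchmark analysis for bioassay and environmental studies. Statist. Probab. Lett. 2010;80:1947–1953.
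5. Birman MS, Solomjak MZ. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. 1967;2:295–317.
6. Cai TT, Low MG. Adaptive confidence balls. Ann. Statist. 2006;34:202–228.
7. Cai TT, Low MG, Ma Z. Adaptive confidence bands for nonparametric regression functions. J. Amer. Statist. Assoc. 2014;109:1054–1070.
8. Cai TT, Low MG, Xia Y. Adaptive confidence intervals for regression functions under shape constraints. Ann. Statist. 2013;41:722–750.
9. Dai R, Song H, Barber RF, Raskutti G. The bias of isotonic regression. Electron. J. Stat. 2020;14:801–834.
10. Daskalakis C, Diakonikolas I, Servedio RA, Valiant G, Valiant P. Testing $k$-modal distributions: optimal algorithms via reductions. Proc. ACM-SIAM Symposium on Discrete Algorithms 2013:1833–1852.
11. Dimitriadis T, Dümbgen L, Henzi A, Puke M, Ziegel J. Honest calibration assessment for binary outcome predictions. Biometrika 2023;110:663–680.
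12. Dümbgen L. Optimal confidence bands for shape-restricted curves. Bernoulli 2003;9:423–449.
13. Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer; New York: 2003.
14. Nychka D. Bayesian confidence intervals for smoothing splines. J. Amer. Statist. Assoc. 1988;83:1134–1143.
15. Robins J, van der Vaart A. Adaptive nonparametric confidence sets. Ann. Statist. 2006;34:229–253.
16. Wahba G. Bayesian "confidence intervals" for the cross-validated smoothing spline. J. Roy. Statist. Soc. Ser. B 1983;45:133–150.
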